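# Recovering inference and meta-inference from unbiased black-box estimators: existence and query complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased estimators of the marginal likelihood underlie pseudo-marginal MCMC and many variational objectives. The familiar estimators come with an inference algorithm, which returns an approximate posterior sample, and a meta-inference algorithm, which runs that inference backwards so that its accuracy can be measured. This paper determines whether unbiasedness alone provides these two algorithms. We study nonnegative estimators that query an unnormalized density and are unbiased for every such density. Each of them is an importance weight for one of its own query points, under a selection rule that may depend on the whole density. On a finite space, each properly weighted sampler with $n$ queries has an exact meta-inference sampler with $e^{O(n\log n)}$ expected queries. Neither step can be made efficient in general. We construct an estimator that has zero variance on a family of posteriors that take $\exp(n^{\Omega(1)})$ queries to sample. We also construct a properly weighted sampler whose accuracy takes $\exp(n^{\Omega(1)})$ queries to measure, even given exact posterior samples. The same construction shows that the partition bound is not polynomially tight for the randomized query or communication complexity of partial Boolean functions.

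## 1 Introduction

Many methods for probabilistic inference are built on a nonnegative unbiased estimate of the marginal likelihood. Pseudo-marginal MCMC uses the estimate in an acceptance ratio [2], and a Monte Carlo objective is its expected logarithm [3]. For importance sampling, annealed importance sampling (AIS) and sequential Monte Carlo (SMC), the run that produces the estimate also produces an approximate posterior sample. A second procedure can start from a sample and reconstruct a run.

Cusumano-Towner and Mansinghka [1] called this second procedure *meta-inference*. Their auxiliary inference divergence estimator (AIDE) uses it to measure the accuracy of inference. They observed that an inference algorithm and its meta-inference algorithm together define a Monte Carlo objective, and they asked which inference algorithms admit efficient meta-inference. The known examples suggest a converse: every unbiased estimator should contain a sampler, and every sampler with exact importance weights should be reversible.

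This paper settles that converse for black-box algorithms, which access the model by querying its unnormalized density and must be unbiased for every density. It holds as a statement about existence and fails as a statement about efficiency.

- **Inference exists.** Every nonnegative unbiased estimator is an importance weight for one of the points it queries. The gap in its Monte Carlo objective bounds the KL divergence from the law of that point to the posterior. The rule that selects the point may depend on the whole density (Theorem 1).
- **Meta-inference has a cost that is independent of the model's size.** On a finite space, a properly weighted sampler with $n$ queries can be reversed exactly with $e^{O(n\log n)}$ expected queries (Theorem 2).
- **Zero variance does not make sampling easy.** An $n$-query estimator can be exact on a family of posteriors that take $\exp(n^{\Omega(1)})$ queries to sample, even crudely (Theorem 3).
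- **Exact weights do not make accuracy measurable.** For one properly weighted $n$-query sampler, it takes $\exp(n^{\Omega(1)})$ queries and exact posterior samples to tell whether the sampler is perfect or misses almost all of the posterior (Theorem 4).

The lower bounds use specially constructed finite models. Their main difficulty is that the estimator must remain exactly unbiased and nonnegative on *all* inputs, within a fixed query budget. The method that achieves this also separates the partition bound of Jain and Klauck [19] from randomized query and communication complexity, for partial functions (Theorem 5).

## 2 Background

Fix the observed data, and let $w(x)\ge 0$ be the joint density of the data and the latent variable $x\in\mathcal X$. We call $w$ the *target*. The marginal likelihood is $Z=Z(w)=\int w(x)\,dx$, and the posterior is $\pi=w/Z$ when $Z>0$. The space $\mathcal X$ is Polish, with a $\sigma$-finite reference measure. On finite spaces we use counting measure.

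In the formalism of [1], a *generative inference model* is the joint law $q(u,x)$ of the internal random choices $u$ of an algorithm and its output $x$. A *meta-inference algorithm* samples from a kernel $r(u;x)$ and evaluates
$$\xi(u,x)=\kappa\, q(u,x)/r(u;x),$$
where the constant $\kappa>0$ may be unknown.

With an exact gold standard, AIDE draws $x\sim\pi$ and $(u',x')\sim q$ and computes
$$\hat D=\log\frac{w(x)}{\bar\xi(x)}+\log\frac{\bar\xi'(x')}{w(x')}. \tag{1}$$
Here $\bar\xi(x)$ averages $\xi$ over meta-inference runs from $x$. The average $\bar\xi'(x')$ is formed in the same way, but includes the original trace $u'$. Each term of (1) may be averaged over repetitions. Given $x$ and $x'$, the quantities $\bar\xi(x)$ and $1/\bar\xi'(x')$ are unbiased for $\kappa q(x)$ and $1/(\kappa q(x'))$. It follows that $\mathbb E\hat D$ is an upper bound on the symmetrized KL divergence between the output law $q$ and $\pi$ [1].

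## 3 Recovering inference and meta-inference from an estimator

This section defines the algorithms that we study, gives examples, and states the constructions and lower bounds. Cost always means the number of queries. Other computation is unrestricted.

### 3.1 Black-box estimators and weighted samplers

**Definition 1 (Black-box estimator).** A black-box estimator draws a seed $u$ from a fixed law $P$, adaptively queries the target on a finite nonempty set $S(u)$, and returns $\hat Z(u)\ge0$. It is *unbiased* on a class $\mathcal W$ of targets if $\mathbb E\hat Z=Z(w)$ for every $w\in\mathcal W$. It has *budget* $n$ if it never makes more than $n$ queries.

**Definition 2 (Properly weighted sampler).** A properly weighted sampler is a black-box estimator that also returns a point $x$, such that $\mathbb E[\hat Z\,1\{x\in B\}]=\int_Bw$ for every Borel set $B$ and every $w\in\mathcal W$.

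Unless stated otherwise, $\mathcal W$ contains all nonnegative integrable functions, and a query at $x$ returns $w(x)$.

Proper weighting is equivalent to the existence of a probability kernel $r$ with
$$\hat Z(u)\,q(du,dx)=w(x)\,dx\;r(du;x). \tag{2}$$
We call $r$ the *canonical meta-inference kernel*. When $\hat Z>0$, it gives a meta-inference algorithm with $\kappa=1$ and $\xi(u,x)=w(x)/\hat Z(u)$.

### 3.2 Examples

**Importance sampling.** The estimate is an average of importance weights. Selecting a point in proportion to its weight gives a properly weighted sampler. Meta-inference places $x$ at a random index and draws the other points afresh.

**AIS and SMC.** The output is the last state of the chain, or a particle drawn according to the final weights. The canonical kernels are reverse annealing and conditional SMC [1, 5, 6].

**A nonlinear estimator.** Let $\mathcal X=\{1,2,3\}$. Put $(j,j')=(1,2)$ if $w(3)>0$, and $(j,j')=(2,1)$ otherwise. Choose one of the quantities
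$$\min\{w(1),w(2)\},\qquad w(3)+w(j),\qquad (w(j')-w(j))_+$$
uniformly, query only the points that it needs, and return three times its value. The three quantities sum to $Z$, so the estimator is unbiased.

Suppose that $w(1)=w(2)=1$. The second branch accounts for all the mass at $3$ and $j$, so the first branch must select $j'$. This choice depends on $w(3)$, which that branch never reads.

### 3.3 Constructing the two algorithms

Call $\mathcal W$ *closed under cutting* if the following holds. For each $w\in\mathcal W$, closed set $B$ and $\varepsilon>0$, some $w'\in\mathcal W$ gives the same answers as $w$ to all queries in $B$ and has $Z(w')\le\int_Bw+\varepsilon$.

The default class has this property, with $w'=w1_B$. So does the class of smooth positive integrable functions on $\mathbb R^d$, with queries that return derivatives. There one multiplies $w$ by a smooth function with values in $(0,1]$ that equals one near $B$ and is small outside a slightly larger neighborhood.

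**Theorem 1.** *Let a black-box estimator be unbiased on a class that is closed under cutting. For each target in the class with $Z>0$, there is a randomized selection $x\in S(u)$ that satisfies (2). The selection rule may depend on the whole target. The law $q$ of the selected point satisfies*
$$D_{\rm KL}(q\,\|\,\pi)\le\log Z-\mathbb E\log\hat Z,\qquad D_{\rm KL}(\pi\,\|\,q)\le\mathbb E\Big[\frac{\hat Z}{Z}\log\frac{\hat Z}{Z}\Big].$$

The proof is in Appendix A. A run that stays inside $B$ cannot tell whether there is any mass outside $B$. Such runs can therefore contribute at most $\int_Bw$ to the expectation. This is the marriage condition for matching runs to the points they query.

We next reverse a properly weighted sampler on a finite space. Fix $x$ with $w(x)>0$, and omit $x$ from all query sets $S$. For $A\subseteq\mathcal X\setminus\{x\}$, let $w_A$ equal $w$ on $A\cup\{x\}$ and zero elsewhere. Let $r_A$ be the canonical kernel at $x$ for the target $w_A$, and put
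$$\nu(A)=r_A(S\supseteq A).$$
Once $w$ has been read on $A\cup\{x\}$, both $r_A$ and $\nu(A)$ are available without further queries.

> **Algorithm 1: Generic meta-inference for a sampler with budget $n$**
>
> Query $w(x)$ and set $\theta=1/(3n)$. Repeat the following attempt until it returns a seed.
>
> 1. Set $A=\emptyset$.
> 2. If $\nu(A)=0$, abort the attempt. Otherwise draw $u\sim r_A(\,\cdot\mid S\supseteq A)$, and let $S$ be its query set on $w_A$.
> 3. Take one of the following actions, or abort with the remaining probability.
>    - For each $U$ with $A\subsetneq U\subseteq S$: with probability $\theta^{|U\setminus A|}$, query $w$ on $U\setminus A$, set $A=U$, and go to step 2.
>    - With probability $1/2$, go to step 4.
> 4. If $S=A$, return $u$ with probability $\theta^n\nu(A)/R(A)$, where $R(A)$ is the probability that an attempt visits $A$. In all other cases, abort.

**Theorem 2.** *Let $\mathcal X$ be finite, and let a sampler with budget $n$ be properly weighted for all nonnegative targets. For every target and every $x$ with $w(x)>0$, Algorithm 1 samples exactly from the canonical meta-inference kernel. Its expected number of queries is at most $1+2n(3n)^n$.*

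The proof is in Appendix A. The bound depends neither on $|\mathcal X|$ nor on the range of the target.

### 3.4 Lower bounds

In the next two theorems, $C$ is an absolute constant and $\ell$ is any sufficiently large integer. The space is finite, with $\log|\mathcal X|\le\ell^C$.

**Theorem 3.** *For each integer $2\le k\le2^{\ell/10}$, there are an estimator with budget $k\ell^C$, unbiased for all nonnegative targets, and a distribution over targets, with the following properties.*

1. *On each target in the support of the distribution, $\hat Z=Z$ with probability one.*
2. *For every algorithm with at most $2^{\ell/10}$ queries, the total variation distance between its output law and the posterior, averaged over the target, is at least $1-2/k$.*

This distance is close to the largest possible. Suppose that an estimator with budget $n$ has zero variance. By Theorem 1, a uniformly chosen query point has law at least $\pi/n$, so it is within distance $1-1/n$ of the posterior. Taking $k$ to be a large power of $\ell$ in Theorem 3 shows that, for any fixed $\delta>0$, reaching distance $1-n^{-1+\delta}$ can require $\exp(n^{\Omega(\delta)})$ queries.

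**Theorem 4.** *There are a sampler with budget $\ell^C$, properly weighted for all nonnegative targets, and two distributions $\mathcal D_0,\mathcal D_1$ over targets, with the following properties.*

1. *On targets from $\mathcal D_0$, we have $\hat Z=Z$ with probability one, and $q=\pi$.*
2. *On targets from $\mathcal D_1$, the total variation distance between $q$ and $\pi$ is at least $1-3\cdot4^{-\ell}$.*
3. *No algorithm that uses at most $2^{\ell/10}$ queries and exact posterior samples in total distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage greater than $2^{-\ell/2}$.*

*Consequently, sampling the canonical meta-inference kernel takes $\Omega(2^{\ell/10})$ expected queries in the worst case. Moreover, take any generative inference model and meta-inference algorithm for this sampler that are valid on both families. If AIDE is run with an exact gold standard within the budget of part 3, then under $\mathcal D_0$ it returns $\hat D\ge\ell$ with probability at least $1-2^{1-\ell/2}$. The true divergence there is zero.*

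The proofs are in Appendices B–D. A part of the target with little mass stores a table of pointers to posterior points, together with a checkable proof that no point is counted twice. The proof uses inverse pointers, which are stored so that they are easy to verify and hard to find.

The estimator checks the proof at random locations. This leaves a small probability of accepting a false proof, and hence a small bias. We cancel the bias exactly, using mass that becomes available when the check rejects.

## 4 Related Work

The closest work to Theorem 1 is that of Domke and Sheldon [4]. They show that an estimator together with a coupling that satisfies (2) gives a posterior approximation whose KL divergence is bounded by the gap in the objective. They construct couplings for several variance reduction methods. If the output is unrestricted, a coupling always exists, since one can ignore the run and draw from $\pi$. Theorem 1 shows that the output can always be taken from the run itself. Its proof applies the marriage theorem of Strassen and Artstein [14, 15].

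Many particular algorithms have been represented as importance samplers on extended spaces [5, 7, 8]. Lew, Cusumano-Towner and Mansinghka [9] build forward and reverse estimators together, from recursively specified meta-inference. Theorem 4 shows that an efficient forward estimator need not have an efficient reverse estimator.

Divergence bounds are available for SMC [10] and for coupled Markov chains [11], and diagnosing general MCMC is known to be hard [12]. The sampler in Theorem 4 has exact importance weights, which a general MCMC algorithm lacks. The classical reduction from sampling to counting [13] requires accurate estimates for restrictions of the target. Theorem 3 shows that unbiased estimates for all restrictions, with an exact estimate for the target itself, are not enough.

An oracle algorithm that computes a permutation for every oracle can be inverted with quadratically many queries, by the certificate argument of [16, 17]; see also [18]. Proper weighting is a fractional analogue of being a permutation. Theorems 2 and 4 show that the worst-case cost of inversion then becomes $\exp(n^{\Theta(1)})$.

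Our encoding combines several existing ideas. The arithmetization follows Babai, Fortnow and Lund [26], and the decoder follows Rubinfeld and Sudan [27]. The hiding argument extends a lemma of Aaronson and Wigderson [28]. Locks and simulation of algebraic proofs appear in zero-knowledge PCPs [29, 30]. The soundness argument is modeled on the no-signaling PCPs of Kalai, Raz and Rothblum [31]. We use that idea in a dual form, in which the slack in the soundness inequality has a nonnegative unbiased estimator.

## 5 Application to the partition bound

The canonical kernel is a probability distribution over traces, and the probability of each trace can be checked with few queries. Objects of the same kind define the partition bound [19].

Let $f$ be a partial function on $\{0,1\}^L$. Give a nonnegative weight to each pair consisting of a subcube and a label in $\{0,1\}$. Require the subcubes containing any point of $\{0,1\}^L$ to have total weight one. For points in the domain of $f$, also require all of this weight to carry the correct label. The zero-error query partition bound $\mathrm{prt}_0(f)$ is the minimum of $\sum \text{weight}\cdot2^{\text{codimension}}$.

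The communication version uses rectangles and minimizes the total weight. Allowing error can only decrease either quantity. Their logarithms are lower bounds on randomized complexity, up to constants, and they subsume many other lower bound methods [19].

A stronger public-coin variant is quadratically tight [20], and there are tightness results for product distributions [21]. For the original bound, the gaps known to us are polynomial [22, 23]. An exponential gap between polynomial degree and query complexity is known for partial functions [24], but the partition bound can be larger than the degree.

**Theorem 5.** *For all large $\ell$, there is a partial Boolean function with $\log\mathrm{prt}_0\le\ell^{O(1)}$ and bounded-error randomized query complexity at least $2^\ell$. There is also a two-party partial Boolean function with $\log\mathrm{prt}_0\le\ell^{O(1)}$ and bounded-error randomized communication complexity $\Omega(2^\ell)$.*

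The proof is in Appendix D.

## 6 Discussion

Theorem 1 shows that the formalism of [1] describes every nonnegative black-box estimator that is unbiased on a class closed under cutting. The lower bounds show that this description need not be usable. Two questions follow.

*What does a tight Monte Carlo objective guarantee?* Under the assumptions of Theorem 1, it guarantees that each run visits an approximate posterior sample. If the gap is $\varepsilon$, Pinsker's inequality shows that each event $B$ is visited with probability at least $\pi(B)-\sqrt{\varepsilon/2}$. Identifying the sample among the visited points requires further structure.

*Why are AIS and SMC easy to reverse?* Theorem 4 rules out their exact weights as a sufficient explanation. They are composed of steps that can each be reversed, and a system for composing inference algorithms has to preserve that structure explicitly. No general procedure recovers it from a properly weighted forward sampler with polynomial overhead.

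Our hard targets are artificial, and we make no claim that they resemble models used in practice. The exponent of $n$ in the worst-case cost $\exp(n^{\Theta(1)})$ of meta-inference remains open. We also do not know whether the selection in Theorem 1 can be approximated at a cost that depends only on the budget and the accuracy.

## References

[1] M. Cusumano-Towner and V. Mansinghka. AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. NeurIPS, 2017.

[2] C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. Ann. Statist., 2009.

[3] C. Maddison et al. Filtering variational objectives. NeurIPS, 2017.

[4] J. Domke and D. Sheldon. Divide and couple: Using Monte Carlo variational objectives for posterior approximation. NeurIPS, 2019.

[5] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. J. R. Stat. Soc. B, 2010.

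[6] R. Grosse, Z. Ghahramani and R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint, 2015.

[7] C. Naesseth, F. Lindsten and T. Schön. Nested sequential Monte Carlo methods. ICML, 2015.

[8] A. Finke. On extended state-space constructions for Monte Carlo methods. PhD thesis, University of Warwick, 2015.

[9] A. Lew, M. Cusumano-Towner and V. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. UAI, 2022.

[10] J. Huggins and D. Roy. Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. arXiv:1503.00966.

[11] A. Corenflos and H.-D. Dau. General coupling-based f-divergence diagnostics for Markov chain Monte Carlo. arXiv:2510.07559.

[12] N. Bhatnagar, A. Bogdanov and E. Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089.

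[13] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.

[14] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[15] Z. Artstein. Distributions of random sets and random selections. Israel J. Math., 1983.

[16] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. FOCS, 1987.

[17] G. Tardos. Query complexity, or why is it difficult to separate $NP^A\cap coNP^A$ from $P^A$ by random oracles $A$? Combinatorica, 1989.

[18] S. Rudich. Limits on the provable consequences of one-way functions. PhD thesis, UC Berkeley, 1988.

[19] R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. CCC, 2010.

[20] R. Jain, T. Lee and N. Vishnoi. A quadratically tight partition bound for classical communication complexity and query complexity. Preprint, 2014.

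[21] P. Harsha, R. Jain and J. Radhakrishnan. Partition bound is quadratically tight for product distributions. ICALP, 2016.

[22] M. Göös, T. S. Jayram, T. Pitassi and T. Watson. Randomized communication vs. partition number. ICALP, 2017.

[23] A. Ambainis, M. Kokainis and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. CCC, 2016.

[24] A. Ambainis and A. Belovs. An exponential separation between quantum query complexity and the polynomial degree. CCC, 2023.

[25] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[26] L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. Comput. Complexity, 1991.

[27] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. SIAM J. Comput., 1996.

[28] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. ACM Trans. Comput. Theory, 2009.

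[29] J. Kilian, E. Petrank and G. Tardos. Probabilistically checkable proofs with zero knowledge. STOC, 1997.

[30] T. Gur, J. O'Connor and N. Spooner. Perfect zero-knowledge PCPs for #P. STOC, 2024.

[31] Y. Kalai, R. Raz and R. Rothblum. How to delegate computations: The power of no-signaling proofs. STOC, 2014.

## A Proofs for the two constructions

### Proof of Theorem 1

We use the following theorem [14, Theorem 11; 15]. Let $S$ be a random nonempty compact subset of a Polish space, and let $\pi$ be a probability measure on that space. If $\Pr(S\subseteq B)\le\pi(B)$ for every closed $B$, then there is a coupling of $S$ with $x\sim\pi$ such that $x\in S$ almost surely.

Fix $w$ and define the probability measure $P^*(du)=\hat Z(u)P(du)/Z$. Given a closed set $B$ and $\varepsilon>0$, choose $w'$ as in the definition of cutting. Whenever the run on $w$ stays in $B$, the run on $w'$ with the same seed is identical. Nonnegativity and unbiasedness on $w'$ give
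$$\mathbb E_w[\hat Z\,1\{S\subseteq B\}]\le\mathbb E_{w'}\hat Z=Z(w')\le\int_Bw+\varepsilon.$$
Hence $P^*(S\subseteq B)\le\pi(B)$.

The cited theorem now gives a kernel $a(dx\mid S)$, supported on $S$, such that $J(du,dx)=P^*(du)\,a(dx\mid S(u))$ has second marginal $\pi$. On the $P^*$-null set where the kernel is unspecified, select uniformly from $S$.

Put $q(du,dx)=P(du)\,a(dx\mid S(u))$. Then $\hat Zq=ZJ$, and disintegrating $J$ over $x$ gives (2). Since $dJ/dq=\hat Z/Z$, the right sides of the two claimed inequalities are the KL divergences between the joint laws $q$ and $J$, in the two directions. Passing to the marginal of $x$ cannot increase either divergence. ∎

### Proof of Theorem 2

For a fixed set $T$, the set of seeds with $S=T$ and the outputs on those seeds depend only on the target's values on $T\cup\{x\}$.

Fix a nonempty $U\subseteq\mathcal X\setminus\{x\}$. If $T\not\supseteq U$, then adding a point of $U\setminus T$ to $A$ does not change $r_A(S=T)$. Thus
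$$\sum_{A\subseteq U}(-1)^{|A|}\,r_A(S=T)=0.$$
Each $r_A$ has total mass one, by proper weighting on $w_A$, so the alternating sum of the total masses is also zero. Subtracting the terms with $T\not\supseteq U$ gives $\sum_{A\subseteq U}(-1)^{|A|}r_A(S\supseteq U)=0$. Therefore
$$\nu(U)\le\sum_{A\subsetneq U}r_A(S\supseteq U). \tag{3}$$

The probabilities in step 3 sum to at most $(1+\theta)^n-1+1/2<1$. The visiting probabilities satisfy $R(\emptyset)=\nu(\emptyset)=1$ and
$$R(U)=\sum_{A\subsetneq U,\ \nu(A)>0}R(A)\,\theta^{|U\setminus A|}\,\frac{r_A(S\supseteq U)}{\nu(A)}.$$
So $R(U)$ is determined by the values already read when $U$ is visited. If $\nu(A)=0$, then $r_A(S\supseteq U)=0$. Induction using (3) therefore gives $R(U)\ge\theta^{|U|}\nu(U)$. Every visited set has size at most $n$, so the acceptance probability in step 4 is at most one.

An attempt returns a seed in $du$ from state $U$ with probability
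$$R(U)\cdot\frac12\cdot\frac{r_U(du,\ S=U)}{\nu(U)}\cdot\frac{\theta^n\nu(U)}{R(U)}=\frac{\theta^n}{2}\,r_U(du,\ S=U).$$
The final expression is also correct when $\nu(U)=0$. On $\{S=U\}$, the measure $r_U$ agrees with the canonical kernel for $w$. Summing over $U$ gives $(\theta^n/2)\,r(du;x)$.

The returned seed thus has the required law. The expected number of attempts is $2(3n)^n$, and each makes at most $n$ queries. ∎

## B An encoding with an estimable soundness error

### B.1 Estimable inequalities

Let $G$ and $G'$ be functions of an input that is accessed by queries. Write $G\preceq G'$ *at cost $n$* if there is a nonnegative random statistic, computed with at most $n$ queries, whose expectation is $G'-G$ on every input. We use three rules.

1. A pointwise inequality between two statistics gives an inequality $\preceq$ between their expectations. The cost is that of computing both statistics.
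2. Finitely many inequalities can be chained, or added with nonnegative coefficients, at the *maximum* of their costs. To estimate a sum, choose one summand uniformly and multiply its estimate by the number of summands.
3. An inequality can be multiplied by a function $H\succeq0$, and the costs add. To estimate a product, multiply independent estimates.

**Lemma 1.** *Let $\Phi$ be a set of clauses on Boolean variables $a_v$, $v\in\{0,1\}^m$, each involving at most $b\le 2^m$ variables. Let $V(a)$ count the violated clauses, and let $\Lambda\ge1$. There is a random encoding of satisfying assignments by tables $z\in\{0,1\}^L$, where $\log L=\mathrm{poly}(m,b)$. There are also Boolean statistics $\mathrm{Acc}$ and $\hat a_v$, defined for every table using a common seed, each of which makes $\mathrm{poly}(m,b,\log\Lambda)$ queries. They have the following properties.*

*(a) On every encoding of $a$, we have $\mathrm{Acc}=1$ and $\hat a=a$.*

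*(b) Any $t$ adaptive queries to the random encoding of a satisfying assignment $a$ can be simulated exactly with at most $bt$ queries to $a$.*

*(c) As a function of an arbitrary table, $\mathbb E[\mathrm{Acc}\,(1+\Lambda V(\hat a))]\preceq1$, at cost $\mathrm{poly}(m,b,\log\Lambda)$.*

These statistics give a fourth rule.

4. If $G(a,w)\preceq G'(a,w)$ at cost $n$, then $\mathbb E[\mathrm{Acc}\,G(\hat a,w)]\preceq\mathbb E[\mathrm{Acc}\,G'(\hat a,w)]$ at cost $(n+1)\,\mathrm{poly}(m,b,\log\Lambda)$. Run the estimator of $G'-G$, answer its queries to $a$ using $\hat a$, and multiply the result by $\mathrm{Acc}$.

The rest of this appendix proves Lemma 1.

### B.2 The encoding, the test and the decoder

Extend each short clause to exactly $b$ distinct variables, using all sign patterns on the added variables. Its violation indicator is the sum of those of its extensions.

Put $M=b(m+1)$. A clause is now a point $(v_1,\dots,v_b,s)\in\{0,1\}^M$, which asserts that $a_{v_i}=s_i$ for some $i$. The function $V$ is a sum of at most $2^{M+b}$ violation indicators of such clauses.

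Let $d=7M$, and choose a prime $p=O(bM)$ with $p-1>M+bd$. All polynomials are over $\mathbb F=\mathbb F_p$. Let $\chi$ be the multilinear polynomial that agrees on $\{0,1\}^M$ with the indicator of the set of clauses. For a polynomial $f$ on $\mathbb F^m$ and a point $\zeta=(\alpha_1,\dots,\alpha_b,s)\in\mathbb F^M$, put
$$\Psi_f(\zeta)=\chi(\zeta)\prod_{i=1}^b\big(f(\alpha_i)-s_i\big).$$

If $f$ extends a satisfying assignment, then $\Psi_f$ vanishes on $\{0,1\}^M$. Any polynomial that vanishes there is a combination of the polynomials $\zeta_j^2-\zeta_j$, with coefficients of no larger total degree. Indeed, division leaves a multilinear remainder, which must be zero.

An *encoding* of $a$ consists of the evaluation tables of polynomials $f,H_1,\dots,H_M$ such that $f$ extends $a$, $\deg f\le4m$, $\deg H_j\le d$, and
$$\Psi_f(\zeta)=\sum_{j=1}^M(\zeta_j^2-\zeta_j)\,H_j(\zeta). \tag{4}$$
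The random encoding is uniform over all such tuples. Field elements are stored in binary and read modulo $p$, so every bit string defines functions $f,H_1,\dots,H_M$.

A *line test* chooses $\zeta,h\in\mathbb F^M$ uniformly. It reads $f(\alpha_1),\dots,f(\alpha_b),H_1,\dots,H_M$ at each point $\zeta+\lambda h$, $\lambda\in\mathbb F$. It passes if each of these $b+M$ functions has degree at most $d$ in $\lambda$, and (4) holds at every point of the line.

A *batch* consists of $K$ independent line tests, where $K$ is chosen below. Let $\mathrm{Acc}$ indicate that all the tests in one batch pass.

For $h\in\mathbb F^m$, define
$$g(v,h)=-\sum_{\lambda\ne0}f(v+\lambda h).$$
Draw independent uniform directions $h_{v,1},\dots,h_{v,K}$ for each variable $v$. Set $\hat a_v=1$ if more than half of the values $g(v,h_{v,r})$ equal one, and set $\hat a_v=0$ otherwise.

A univariate polynomial of degree less than $p-1$ sums to zero over $\mathbb F$. Hence $g(v,h)=f(v)$ on an encoding. An encoding also passes every line test. This proves (a).

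### B.3 Simulating queries

Fix $t$ query locations. Let $T\subseteq\mathbb F^m$ contain the locations at which $f$ is queried, and the blocks $\alpha_1,\dots,\alpha_b$ of the locations at which some $H_j$ is queried. Then $|T|\le bt$.

Call $v\in\{0,1\}^m$ *pinned* if every multilinear polynomial that vanishes on $T$ also vanishes at $v$. Evaluations at Boolean points are linearly independent functionals on the multilinear polynomials. Those at pinned points lie in the span of the evaluations at $T$. So at most $bt$ points are pinned. The pinned set can only grow when $T$ grows.

We claim that two satisfying assignments $a,a'$ that agree at the pinned points induce the same law on the answers.

For each unpinned $v$, take a multilinear polynomial that vanishes on $T$ and equals one at $v$. Multiply it by the multilinear indicator of $v$, and call the product $e_v$. Define
$$E=\sum_{v\text{ unpinned}}e_v,\qquad \Delta=\sum_{v\text{ unpinned}}(a'_v-a_v)\,e_v.$$
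Both have degree at most $2m$ and vanish on $T$. On Boolean points, $E$ is the indicator of being unpinned, and $\Delta=a'-a$.

Let $(f,H)$ encode $a$, and put $f'=f+E\Delta$. Then $f'$ extends $a'$, has degree at most $4m$, and agrees with $f$ on $T$. Changing one factor of $\Psi_f$ at a time gives
$$D:=\Psi_{f'}-\Psi_f=\sum_{i=1}^bE(\alpha_i)\Delta(\alpha_i)\,G_i,$$
for polynomials $G_i$ of degree at most $M+4m(b-1)$. With $\Pi=\prod_i(1-E(\alpha_i))$, it follows that
$$D=(1-\Pi)\cdot D+\sum_{i=1}^bE(\alpha_i)\cdot\big[\Delta(\alpha_i)\,\Pi\,G_i\big].$$

In each product, the first factor vanishes at every location where some $H_j$ is queried. The second factor vanishes on $\{0,1\}^M$. For $D$, this is because both assignments satisfy $\Phi$. For the brackets, it is because $\Delta(1-E)$ vanishes on Boolean points.

Divide the second factors by the polynomials $\zeta_j^2-\zeta_j$ in a fixed order. This gives $D=\sum_j(\zeta_j^2-\zeta_j)D_j$. Each $D_j$ vanishes at those query locations, has degree at most $M+6mb\le d$, and does not depend on $H$.

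The map $(f,H)\mapsto(f',(H_j+D_j)_j)$ is therefore an injection from encodings of $a$ to encodings of $a'$ that preserves the answers. By symmetry the two sets have equal size, so the map is a bijection. This proves the claim.

At each query, the simulator reads the newly pinned variables. By the claim, the values it has read determine the joint law of the answers at all locations queried so far. It samples the new answer from this law, conditional on the earlier answers. This proves (b).

### B.4 Estimating the soundness error

Now let the table be arbitrary, and fix a clause $c=(v_1,\dots,v_b,s)$. For $h\in\mathbb F^M$, write $g(c,h)$ for the vector of the $b$ values obtained by decoding each $v_i$ along the corresponding block of $h$.

**Planes.** For $h,h'\in\mathbb F^M$, consider the plane $c+\lambda h+\mu h'$. Call it *clean* if the line test passes on all $2(p-1)$ lines obtained by fixing $\lambda\ne0$ or fixing $\mu\ne0$. If $h,h'$ are independent and uniform, then each of these lines, taken by itself, is distributed as the line in a line test.

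On a clean plane, each of the $b+M$ tested functions agrees, away from $(0,0)$, with a polynomial of degree at most $d$ in each of $\lambda$ and $\mu$. To see this, interpolate from $d+1$ of the lines with $\mu$ fixed. The interpolant agrees with the function at $d+1$ points of each line with fixed $\lambda\ne0$, and so on the whole of that line. It then agrees on each line with fixed $\mu\neq0$ for the same reason.

Substitute these interpolants in (4). The difference of the two sides has degree at most $M+bd<p-1$ in each variable, and vanishes whenever $\lambda\mu\neq0$. So it vanishes identically. At $(0,0)$, the right side of (4) is zero and $\chi(c)=1$. The values of the first $b$ interpolants at $(0,0)$ are recovered by decoding along either axis. Thus a clean plane satisfies
$$g(c,h)=g(c,h'),\qquad g(c,h)_i=s_i\ \text{ for some }i. \tag{5}$$

**A violation forces many failures.** Form $h_1,\dots,h_K\in\mathbb F^M$ from the decoder's directions for $v_1,\dots,v_b$, adding fresh uniform coordinates for $s$. These vectors are independent and uniform, because the $v_i$ are distinct. Draw further independent uniform vectors $h'_1,\dots,h'_K$.

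Suppose that more than half of the $K^2$ planes given by the pairs $(h_r,h'_{r'})$ are clean. Then some $r'$ forms a clean plane with more than half of the indices $r$. By (5), a majority of the vectors $g(c,h_r)$ equal one vector that satisfies the clause. Hence $\hat a$ satisfies the clause.

Suppose instead that $\hat a$ violates $c$. Then for some cyclic shift $j$, at least $K/2$ of the planes given by $(h_r,h'_{r+j})$ are not clean. Each plane has fewer than $2p$ tested lines. So for some position of a line within the plane, the test fails in at least $K/(4p)$ of these planes.

For a fixed shift and position, the $K$ lines form a batch that is independent of the batch used by $\mathrm{Acc}$. There are at most $2pK$ such batches $\beta$. If $F_\beta$ counts the failures in $\beta$, then pointwise
$$\mathrm{Acc}\cdot1\{\hat a\text{ violates }c\}\le\sum_\beta\mathrm{Acc}\cdot1\{F_\beta\ge K/(4p)\}. \tag{6}$$

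**Symmetrization.** Fix $\beta$, and pool its tests with those of $\mathrm{Acc}$. The $2K$ tests are independent and identically distributed. Averaging a statistic over their permutations therefore preserves its expectation on every table, and requires no further queries.

Suppose that $F\ge1$ of the pooled tests fail. A random permutation puts all the failures in $\beta$ with probability $\binom KF/\binom{2K}F\le2^{-F}$. So the permutation average of the summand in (6) is at most $2^{-K/(4p)}$, while that of $1-\mathrm{Acc}$ is at least $1/2$. If $F=0$, both averages are zero. Rule 1, applied to the averages, gives
$$\mathbb E\big[\mathrm{Acc}\cdot1\{F_\beta\ge K/(4p)\}\big]\preceq2^{1-K/(4p)}\,\mathbb E[1-\mathrm{Acc}].$$

Apply rule 1 to (6), and use rule 2 to sum over batches and clauses. At cost $\mathrm{poly}(M,p,K)$, we obtain
$$\Lambda\,\mathbb E[\mathrm{Acc}\,V(\hat a)]\preceq\Lambda\,2^{M+b}\,4pK\,2^{-K/(4p)}\;\mathbb E[1-\mathrm{Acc}].$$
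Choose $K=\mathrm{poly}(m,b,\log\Lambda)$ so that the coefficient on the right is at most one. Adding $\mathbb E[\mathrm{Acc}]$ to both sides proves (c). ∎

## C Locks and pointer tables

From now on $N=4^\ell$, and we identify $[N]$ with $\{0,1\}^{2\ell}$.

### C.1 Locks

Let $\Gamma=[N]^2$, with bitwise addition. A *lock* consists of the bits of shifts $\delta_1,\dots,\delta_N\in\Gamma$, and Boolean marks $I_\tau(\gamma)$ for $0\le\tau\le N$ and $\gamma\in\Gamma$. Its clauses assert that
$$I_0(\gamma)=1\{\gamma=0\},\qquad \delta_\tau=\eta\ \Longrightarrow\ I_\tau(\gamma+\eta)=I_{\tau-1}(\gamma),$$
for all $\tau\ge1$ and $\gamma,\eta\in\Gamma$. Each implication is a pair of clauses on $O(\ell)$ variables.

In a satisfying assignment, level $\tau$ has a single mark, at $\delta_1+\dots+\delta_\tau$. The first component of the last mark is the *secret*. For an arbitrary assignment, put
$$O(\sigma)=\sum_{\rho\in[N]}I_N(\sigma,\rho).$$
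On a satisfying assignment, this is the indicator that the secret is $\sigma$.

The number of marks changes between consecutive levels by
$$\sum_{\gamma,\eta}1\{\delta_\tau=\eta\}\big(I_\tau(\gamma+\eta)-I_{\tau-1}(\gamma)\big).$$
Each summand is the difference of the violation indicators of a pair of clauses. Telescope over the levels and include the clauses for $I_0$. This expresses $\sum_\sigma O(\sigma)-1$ as a signed sum of violation indicators, with each clause appearing once. Hence, if $V$ counts the violations in any formula that contains the lock,
$$1-V\ \preceq\ \sum_\sigma O(\sigma)\ \preceq\ 1+V\qquad\text{at cost }O(\ell). \tag{7}$$

A *random lock with secret $\sigma$* is a satisfying assignment whose shifts are uniform, subject to the first component of their sum being $\sigma$.

**Lemma 2.** *Any $t<N$ adaptive queries to independent random locks can be simulated without knowing their secrets, with total variation error at most $t/N$.*

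*Proof.* Consider a modified oracle that reveals a whole shift when one of its bits is requested. It answers a query to $I_\tau$ correctly if $\delta_1,\dots,\delta_\tau$ have all been revealed for that lock, and answers zero otherwise.

Fewer than $N$ shifts are revealed, so they are independent and uniform whatever the secrets are. The modified oracle can therefore be simulated.

When it answers zero by default, the second component of $\delta_1+\dots+\delta_\tau$ is uniform given its earlier answers. So the answer is wrong with probability at most $1/N$. A union bound completes the proof. ∎

### C.2 Pointer tables

Let $\mathcal Y=\{0,1\}^{10\ell}$, a set of $N^5$ labels. Fix $1\le k\le N$. We define a formula $\Phi_k$ whose variables are:

- the bits of pointers $F(i,j)\in\mathcal Y$, for rows $i\in[N]$ and positions $j\in[k]$;
- one lock for each row $i$, with sums $O_i$;
- one lock for each label $x\in\mathcal Y$, with sums $O_x$.

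Positions are read modulo $k$. The lock of a row names a position, and the lock of a label names a row.

Besides the lock clauses, $\Phi_k$ has *linking clauses*. For $i'\ne i$, they forbid the conjunction of $F(i,j)=x$, a final mark $(j,\rho)$ in the lock of row $i$, and a final mark $(i',\rho')$ in the lock of label $x$. There are $N^{O(1)}$ variables and clauses, and each clause involves $O(\ell)$ variables.

For a target $w$ on $\mathcal Y$, put $Z_{\mathcal Y}=\sum_{x\in\mathcal Y}w(x)$ and $m_i=\min_jw(F(i,j))$.

**Lemma 3.** *There is $\Lambda=N^{O(1)}$ such that, for arbitrary assignments and nonnegative targets,*
$$\sum_im_i\preceq Z_{\mathcal Y}\,(1+\Lambda V)\qquad\text{at cost }O(k\ell). \tag{8}$$
*When $k=1$, each label $x$ also satisfies*
$$\sum_i1\{F(i,1)=x\}\preceq1+\Lambda V\qquad\text{at cost }O(\ell). \tag{9}$$

*Proof.* Write $G\lesssim G'$ if $G\preceq G'+N^{O(1)}V$ at cost $O(\ell)$. A sum $H$ of $N^{O(1)}$ indicators, each of $O(\ell)$ variables, satisfies $0\preceq H\preceq N^{O(1)}$. Multiplication by such a sum therefore preserves $\lesssim$.

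Put $T_x=\sum_{i,j\in[N]}O_i(j)\,1\{F(i,j)=x\}$. Then
$$
\begin{aligned}
T_x&\lesssim T_x\sum_{i'}O_x(i')
\lesssim\sum_iO_x(i)\sum_jO_i(j)\,1\{F(i,j)=x\}\\
&\lesssim\sum_iO_x(i)\sum_jO_i(j)
\lesssim\sum_iO_x(i)\lesssim1.
\end{aligned}
$$
The second step holds because each term with $i'\ne i$ is the violation indicator of a linking clause. The third drops an indicator. The other steps use (7).

For $k=1$, applying (7) to the row locks gives $\sum_i1\{F(i,1)=x\}\lesssim T_x$. This proves (9).

For general $k$, we have $0\preceq m_i\preceq w(F(i,j))\preceq Z_{\mathcal Y}$ at cost $O(k\ell)$. The last inequality is the sum over $x$ of the pointwise inequalities $w(x)1\{F(i,j)=x\}\le w(x)$. By (7),
$$m_i\preceq m_i\sum_jO_i(j)+m_iV\preceq\sum_jO_i(j)\,w(F(i,j))+Z_{\mathcal Y}V.$$
Summing over $i$ gives $\sum_im_i\preceq\sum_xw(x)T_x+NZ_{\mathcal Y}V$. The bound on $T_x$ now gives (8). ∎

## D Proofs of the lower bounds

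### D.1 Storing the table in the target

Apply Lemma 1 to $\Phi_k$, with $\Lambda$ from Lemma 3. Here $m$, $b$ and $\log\Lambda$ are $O(\ell)$. Let
$$\mathcal X=\mathcal Y\sqcup([L]\times\{0,1\}).$$
Every target defines a table by $z_e=1\{w(e,1)>w(e,0)\}$. Write $\hat F$ for the pointers decoded from this table.

To *plant* a table $z$, set $w(e,z_e)=1/L$ and $w(e,1-z_e)=0$. The table then has total mass one.

Our hard targets use an injection $\varphi:[N]\to\mathcal Y$, positions $o(i)\in[k]$, and pointers with $F(i,o(i))=\varphi(i)$. Give row $i$ the secret $o(i)$, give label $\varphi(i)$ the secret $i$, and give all other labels a fixed secret. Independent random locks with these secrets satisfy $\Phi_k$. We plant a random encoding of this assignment.

Let $t=2^{\ell/10}$ and $t'=bt$. By Lemmas 1(b) and 2, an algorithm with $t$ queries to such a target can be simulated, with error at most $t'/N$, using at most $t'$ queries of two simpler kinds. It may open a row and see all $k$ of its pointers, or it may read $w(x)$ for a label $x$.

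### D.2 Proof of Theorem 3

**The estimator.** Draw $i\in[N]$ uniformly, and put
$$W_1=N\cdot\mathrm{Acc}\cdot\min_jw(\hat F(i,j)).$$
By (8), rules 3 and 4, and Lemma 1(c),
$$\mathbb EW_1\preceq Z_{\mathcal Y}\,\mathbb E[\mathrm{Acc}\,(1+\Lambda V(\hat a))]\preceq Z_{\mathcal Y},$$
at cost $k\ell^{O(1)}$. So there is a statistic $W_2\ge0$, with that cost, whose expectation is $Z_{\mathcal Y}-\mathbb EW_1$ on every target.

Draw $e\in[L]$ uniformly and put $W_3=L\,(w(e,0)+w(e,1))$. Then $\hat Z=W_1+W_2+W_3$ is nonnegative and unbiased for every nonnegative target.

**The targets.** Choose $\varphi$ uniformly among injections, and choose the positions $o(i)$ independently and uniformly. Assign each pointer a *source* in $[N]$. The source of $(i,o(i))$ is $i$. All other sources are independent and uniform on $[\sqrt N]$. Let $F(i,j)$ be the image of its source under $\varphi$.

Put $A=\varphi([N])$ and $B=A\setminus\varphi([\sqrt N])$. Set $w=1_A$ on $\mathcal Y$, and plant the table.

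Every pointer lies in $A$, so $W_1=N=Z_{\mathcal Y}$ always. Thus $W_2$ has mean zero, and it vanishes almost surely because it is nonnegative. Also $W_3=1$. Hence $\hat Z=N+1=Z$, which proves part 1.

**Sampling is hard.** We have
$$\pi(B)=\frac{N-\sqrt N}{N+1}\ge1-2^{1-\ell}.$$
We bound the probability that the simulated algorithm outputs a point of $B$. Treat an output in $\mathcal Y$ as one additional query to $w$. Replace $\varphi$ by a uniformly random function, which changes probabilities by at most $1/N$.

Consider an ideal experiment in which each newly opened row shows $k$ independent uniform labels. A query to $w(x)$ returns one exactly when $x$ has already been shown. In this experiment, the transcript is independent of the positions and sources.

Couple the two experiments by assigning the shown labels to their sources, and drawing the remaining values of $\varphi$ independently. The coupling succeeds unless one of the following occurs.

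- Two pointers in opened rows have the same source. This has probability at most $(kt')^2/\sqrt N$.
- A label is queried before it has been shown, and belongs to $A$. This adds probability at most $(t'+1)N/|\mathcal Y|$.

When the coupling succeeds, an output in $B$ must have been shown, and its first occurrence must be at position $o(i)$ of its row $i$. By independence, this has probability at most $1/k$.

The algorithm therefore outputs a point of $B$ with probability at most
$$\frac1k+\frac{t'+1}{N}+\frac{(kt')^2}{\sqrt N}+\frac{t'+1}{N^4}=\frac1k+O(\ell^22^{-3\ell/5}).$$
Subtracting this from $\pi(B)$ gives a lower bound on the average total variation distance. Since $k\le2^{\ell/10}$, the bound is at least $1-2/k$ for large $\ell$. ∎

### D.3 Proof of Theorem 4

**The sampler.** Take $k=1$, and define
$$c_x=\mathbb E\Big[\mathrm{Acc}\sum_i1\{\hat F(i,1)=x\}\Big].$$
By (9), rule 4 and Lemma 1(c), we have $c_x\preceq1$ at cost $\ell^{O(1)}$. Let $R_x\ge0$ be the corresponding unbiased estimator of $1-c_x$.

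Draw $i\in[N]$, $x_2\in\mathcal Y$ and $e\in[L]$ uniformly. Form four candidates:

| Point | Weight |
|---|---|
| $x_1=\hat F(i,1)$ | $N\cdot\mathrm{Acc}\cdot w(x_1)$ |
| $x_2$ | $N^5R_{x_2}\,w(x_2)$ |
| $(e,0)$ | $L\,w(e,0)$ |
| $(e,1)$ | $L\,w(e,1)$ |

Let $\hat Z$ be the sum of the weights. Return a candidate with probability proportional to its weight, or an arbitrary candidate if all weights vanish.

The expected weight assigned to a label $x$ is $w(x)c_x+w(x)(1-c_x)=w(x)$. The expected weight assigned to a table point is also its target value. So the sampler is properly weighted for every nonnegative target.

**The targets.** Choose a uniform injection $\varphi:[N^2]\to\mathcal Y$. Put $F(i,1)=\varphi(i)$ for $i\le N$, and plant the table. Let $A_0=\varphi([N])$ and $A_1=\varphi([N^2])$. Under $\mathcal D_j$, set $w=1_{A_j}$ on $\mathcal Y$.

For $x\in A_0$ we have $c_x=1$, so $R_x=0$ almost surely. Under $\mathcal D_0$ it follows that $\hat Z=N+1=Z$. Proper weighting then gives $q=\pi$, which is part 1.

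Under $\mathcal D_1$, put $B=A_1\setminus A_0$. The output can lie in $B$ only if $x_2$ does. Hence
$$q(B)\le N^{-3},\qquad\pi(B)=\frac{N^2-N}{N^2+1}\ge1-\frac2N. \tag{10}$$
This proves part 2.

**The families are indistinguishable.** Apply the simulation of Appendix D.1. Replace $\varphi$ by a random function, at a cost of at most $1/N$. Each posterior sample falls in the table with probability at most $1/N$. Otherwise it is $\varphi(i)$, for an index $i$ that is uniform on $[N]$ or on $[N^2]$.

Use the ideal experiment of Appendix D.2, in which each posterior sample now also shows a fresh uniform label. This experiment is the same for both families. The coupling fails if a sampled index equals another sampled index or an opened row, or if a label in the support is queried before it has been shown.

The total error for either family is $O((t+t')^2/N)$. For large $\ell$ this is less than $2^{-\ell/2}/2$, which proves part 3.

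**Canonical meta-inference.** Suppose that the canonical kernel can always be sampled with at most $t_0$ expected queries. Draw $x\sim\pi$, run this sampler for at most $2t_0$ queries, and replay the seed that it returns. Accept if the replay outputs $x$ with $\hat Z=N+1$.

Under $\mathcal D_0$, this test accepts with probability at least $1/2$. Under $\mathcal D_1$, a run with output in $B$ has $\hat Z>N+1$, so the test accepts with probability at most $2/N$. Part 3 forces $t_0=\Omega(2^{\ell/10})$.

**AIDE.** Fix a target from $\mathcal D_1$, and consider one gold-standard run and one run of the sampler in (1). The two runs are independent. The unbiasedness properties in Section 2 give
$$\mathbb E\Big[1\{x\in B\}\,\frac{\bar\xi(x)}{w(x)}\Big]\le\frac{\kappa\,q(B)}Z,\qquad\mathbb E\Big[\frac{w(x')}{\bar\xi'(x')}\Big]\le\frac Z\kappa.$$
By (10), $\mathbb E[1\{x\in B\}\,e^{-\hat D}]\le N^{-3}$. Markov's inequality then gives
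$$\Pr(\hat D<\log N)\le \frac2N+\frac1{N^2}\le\frac3N.$$

With repetitions, the AIDE estimate is the average of (1) over at most $t^2$ pairs of runs. It is therefore at least $\log N\ge\ell$, except with probability $3t^2/N\le2^{-\ell/2}$. By part 3, the same event has probability at least $1-2^{1-\ell/2}$ under $\mathcal D_0$. ∎

### D.4 Proof of Theorem 5

Apply Lemma 1 to a single lock, with $\Lambda=1$. Let the domain of the partial function $f^*$ be the set of encodings of satisfying assignments. Its value is the first bit of the secret.

By Lemmas 1(b) and 2, the output of a $t$-query algorithm on a random encoding of a random lock is within distance $bt/N$ of a law that does not depend on the secret. So $f^*$ has randomized query complexity $\Omega(N/\ell)$, which exceeds $2^\ell$ for large $\ell$.

For $j\in\{0,1\}$, define a function of the table by
$$h_j=\mathbb E\Big[\mathrm{Acc}\sum_{\sigma:\ \sigma_1=j}O(\sigma)\Big],$$
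where $O$ is evaluated on the decoded assignment. By (7), rule 4 and Lemma 1(c), each of $h_0$, $h_1$ and $1-h_0-h_1$ is $\succeq0$, at a cost $n=\ell^{O(1)}$.

Averaging over the leaves of the estimators' decision trees expresses each of these three functions as a nonnegative combination of indicators of subcubes of codimension at most $n$. Give the subcubes of $h_1$ the label one, and give all the others the label zero. The total weight is one at every input. On the domain of $f^*$, Lemma 1(a) gives $h_j=1\{f^*=j\}$, so all of the weight has the correct label.

Averaging over uniform inputs gives $\sum\text{weight}\cdot2^{-\text{codimension}}=1$. Hence the total weight is at most $2^n$, and $\mathrm{prt}_0(f^*)\le4^n$.

For communication, we use the lifting theorem of Göös, Pitassi and Watson [25]. Replace each of the $L$ input bits of a partial Boolean function by an index gadget, in which one party holds an index in $[D]$ and the other holds a string in $\{0,1\}^D$, with $D=L^{256}$. The theorem states that the bounded-error randomized communication complexity of the composed function is $\Theta(\log L)$ times the randomized query complexity of the original. For $f^*$, this gives the required lower bound.

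The preimage of a subcube of codimension at most $n$ is a disjoint union of at most $D^n$ rectangles, obtained by fixing the relevant indices. Give each rectangle the weight and label of its subcube. This is a feasible solution for the zero-error communication partition bound, with total weight at most $(2D)^n$. Since $\log L=\ell^{O(1)}$, its logarithm is $\ell^{O(1)}$. ∎
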